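# Sample Size Thresholds for Variable Selection by Concave Penalized Coordinate Descent under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concave penalties are used in the hope that they identify a sparse model from fewer observations than the Lasso. We study how many observations are needed when the solutions are computed by the majorization minimization by coordinate descent (MMCD) algorithm. The $p$ covariates are independent Gaussian, the number $s$ of causal variables tends to infinity with $s\le p^{1-c}$, the nonzero coefficients have comparable sizes, and $n\sim2\delta s\log(p/s)$. We find the exact threshold $\delta^*$ for selecting the model with $o(s)$ errors, over all procedures that bring in variables one at a time and bring in at most $s(p/s)^{o(1)}$ of them. No limit is placed on their computing time. With the minimax concave penalty and suitable tuning, MMCD reaches $\delta^*$ in the linear model after a bounded number of sweeps. In the logistic model it reaches $\delta^*$ when the coefficients have equal sizes, and it succeeds above $3\delta^*$ in general, even if the norm of the signal diverges. We also determine, for each fixed monotone tuning schedule, the exact sample size below which false variables enter in bulk.

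Keywords: coordinate descent, logistic regression, $p\gg n$ models, minimax concave penalty, phase transition, variable selection

## 1 Introduction

The smoothly clipped absolute deviation (SCAD) penalty (Fan and Li (2001)) and the minimax concave penalty (MCP) (Zhang (2010)) lead to nonconvex criteria. The model that is selected therefore depends on the algorithm. The usual choice is cyclic coordinate descent with warm starts (Breheny and Huang (2011); Mazumder, Friedman and Hastie (2011)). For logistic regression, Jiang and Huang (2012) proposed the MMCD algorithm, which replaces the curvature of the loss by the bound $1/4$ and keeps the penalty exact. They assessed its selection performance by simulation.

Selection guarantees for computable concave penalized estimators were obtained by Fan, Xue and Zou (2014), Wang, Liu and Zhang (2014), Loh and Wainwright (2017) and Zhao, Liu and Zhang (2018), among others. These results do not identify the constant in the sample size, and they require a lower bound on the curvature of the loss. In logistic regression that curvature tends to zero when many coefficients of fixed size are present. Plan and Vershynin (2013) and Matsumoto and Mazumdar (2025) allow such strong signals. They give orders of magnitude for the estimation error of other methods.

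Sharp constants are known in related problems. Wainwright (2009) found the threshold of the Lasso in the linear model. For binary coefficients, $2s\log(p/s)$ observations suffice for approximate recovery by thresholding, and far fewer suffice for exhaustive search when the noise is small (Reeves, Xu and Zadik (2019)). The evidence that efficient methods cannot do better includes the overlap gap of Gamarnik and Zadik (2022) and the low-degree bounds for detection of Bandeira *et al* (2022). Thresholds of the form found below, where large coefficients are removed to uncover smaller ones, arise in the successive decoder of Joseph and Barron (2014) and in the message passing analysis of Takeuchi (2025). We claim no novelty for that form. For proportional sparsity, Celentano, Montanari and Wu (2020) bound the error of first-order methods that use a fixed number of iterations.

We obtain three results for independent Gaussian covariates and coefficients of comparable sizes.

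1. We prove a sharp lower bound for sequential procedures that activate at most $s(p/s)^{o(1)}$ variables. It holds for any number of iterations and rests on no complexity conjecture.
2. We give an exact description of a bounded number of sweeps of cyclic MMCD, up to the point where false variables enter in bulk.
3. We show that MMCD with a suitably tuned MCP attains the lower bound in the linear model. In the logistic model it attains the bound for equal coefficient sizes and is always within a factor of three.

Throughout, successful selection means $o(s)$ errors.

Section 2 gives the model. Section 3 analyzes MMCD and compares it with other procedures. Section 4 evaluates the logistic thresholds, Section 5 treats the linear model, and Section 6 concludes. Proofs are in the Appendix.

## 2 Concave penalized solutions and the sampling model

Let $X$ be the $n\times p$ design, with rows $x_i$ and columns $x^j$. Write $\sigma(\theta)=1/(1+e^{-\theta})$. The criterion is

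$$Q(\beta)=\frac1n\sum_{i=1}^n\{\log(1+e^{x_i^T\beta})-y_ix_i^T\beta\}+\sum_{j=1}^p\rho(|\beta_j|).$$

We index the penalty by its level $\lambda$ and its maximal concavity $\kappa$. Thus $\rho(0)=0$, with $\rho'(z)=(\lambda-\kappa z)_+$ for MCP and $\rho'(z)=(\lambda-\kappa(z-\lambda)_+)_+$ for SCAD. Both reduce to the Lasso at $\kappa=0$. We fit no intercept and do not rescale the columns.

The following conditions hold in Sections 3 and 4.

**(A1)** The pairs $(x_i,y_i)$ are independent, $x_i\sim N(0,I_p)$, and $y_i$ is Bernoulli with mean $\sigma(x_i^T\beta^*)$.

**(A2)** $\beta^*=B_nu$, where $\|u\|=1$ and $B_n\to B\in(0,\infty]$. The $s$ nonzero entries of $u$ are given numbers, placed at uniformly random positions that form the set $S$. The *sizes* $v_j=\sqrt s|u_j|$, $j\in S$, are at most a constant $v_+$. Their empirical distribution converges to a law $\nu$ whose support has minimum $v_->0$.

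**(A3)** $s\to\infty$, $\limsup\log s/\log p<1$, and $n/(2sL)\to\delta\in(0,\infty)$, where $L=\log(p/s)$.

Repeating a fixed pattern of coefficients gives $B=\infty$. A selected set $\hat S$ is *consistent* if $|\hat S\triangle S|=o_P(s)$.

Let $Z,W$ be independent standard normal variables. Put $f(z)=\sigma(Bz)$, read as $1\{z>0\}$ when $B=\infty$, and define

$$a(b)=E\sigma'(bZ),\qquad m_n=B_na(B_n),\qquad m=\lim m_n,\qquad q(t)=\int_{v>t}v^2\,d\nu(v).$$

The function $a$ decreases from $1/4$. The function $ba(b)=E[Z\sigma(bZ)]$ increases from $0$ to $(2\pi)^{-1/2}$. The number $q(t)$ is the share of the signal carried by sizes above $t$, and $q(t)<1$ for $t>v_-$.

## 3 Variable selection by MMCD

### 3.1 The algorithm and its population version

Let $M=1/4$. For $\kappa<M$, let $\eta(z)$ minimize $Mx^2/2-zx+\rho(|x|)$. This map is odd, nondecreasing and Lipschitz, and

$$(z-\lambda)_+/M\le\eta(z)\le z/M\quad(z\ge0),\qquad \eta(z)=0\quad(|z|\le\lambda).$$

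A *sweep* of MMCD performs, for $j=1,\dots,p$ in turn,

$$\beta_j\leftarrow\eta\{M\beta_j+g_j(\beta)\},\qquad g_j(\beta)=\frac1n(x^j)^T\{y-\sigma(X\beta)\}.\tag{1}$$

A *schedule* consists of levels $t_1\ge\dots\ge t_T>0$ and concavities $0\le\kappa_1\le\dots\le\kappa_T<M$, all independent of $n$. The algorithm starts at zero, and sweep $k$ uses $\kappa_k$ and $\lambda_k=mt_k/\sqrt s$. This covers a path in $\lambda$ at fixed $\kappa$, and also a Lasso path followed by an increase of $\kappa$. The total cost is $O(np)$. A variable is *activated* when its coefficient first becomes nonzero.

By Gaussian integration by parts, the mean of $g_j(\beta)$ given $u$ is

$$G_j(\beta)=m_nu_j-a(\|\beta\|)\beta_j.\tag{2}$$

The *population iterates* $\bar\beta$ are obtained from (1) with $G_j$ in place of $g_j$. They vanish outside $S$. Let $V(\beta)=E\{y_1-\sigma(x_1^T\beta)\}^2$, again given $u$, and define

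$$D_n=\max\frac{V(\bar\beta)}{m^2t_k^2}.$$

The maximum is over all sweeps $k$ and all population iterates in that sweep, including its starting point.

### 3.2 Selection analysis

The first theorem shows that $D_n$ is the exact threshold for the entry of false variables.

**Theorem 1.** *Assume (A1)–(A3). Fix a schedule for MCP or SCAD, and fix $\varepsilon_0>0$.*

*(a) If $P(\delta>D_n+\varepsilon_0)\to1$, then only $o_P(s)$ null variables are ever activated, and $\|\beta-\bar\beta\|\to0$ in probability, uniformly over the steps. If $P(\delta L/\log p>D_n+\varepsilon_0)\to1$, then with probability tending to one no null variable is activated.*

*(b) If $P(\delta<D_n-\varepsilon_0)\to1$, then for some $c>0$, with probability tending to one, at least $cs$ null variables are activated.*

To obtain an explicit threshold, consider the limiting model in which a share $q<1$ of the signal has been found. In this model $y$ is Bernoulli with mean $f(\sqrt qZ+\sqrt{1-q}\,W)$. The population logistic fit of $y$ on $Z$ has slope $b_q$, where $b_qa(b_q)=m\sqrt q$. Put

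$$V_0(q)=E\{y-\sigma(b_qZ)\}^2,\qquad \bar V(q)=\sup_{q\le q'<1}V_0(q'),\qquad
\delta_M=\sup_{t>v_-}\frac{\bar V(q(t))}{m^2t^2}.$$

**Theorem 2.** *Assume (A1)–(A3) and $\delta>\delta_M$. There is a schedule with constant $\kappa<1/4$ for which the support of the final MCP iterate is consistent.*

The schedule lowers the level along a fine geometric grid, from $v_+$ to just below $v_-$. It uses a fixed number of sweeps per level and takes $\kappa$ close to $1/4$. The concavity may therefore exceed the curvature of the loss. The proof uses the majorization instead of convexity: since $M\ge a(b)$, the population iteration is monotone.

### 3.3 Comparison with other algorithms

A *sequential procedure* sees $y$, may use its own randomness, and can read in full the columns that it has activated. At each step it forms an arbitrary measurable function $\phi$ from this information and gives every other column the priority $\phi(j,x^j)\in[-\infty,\infty)$. It activates the column of highest priority, breaking ties by index, and stops if all priorities are $-\infty$. Its selected set consists of activated variables.

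No restriction is placed on what it computes from those columns. Orthogonal matching pursuit, forward and backward stepwise regression, and iterative hard thresholding can all be written in this form.

In the limiting model above, let $F_q(z)=Ef(z+\sqrt{1-q}\,W)$. The Fisher information for a further small coefficient is

$$I(q)=E\left[\frac{F_q'(\sqrt qZ)^2}{F_q(\sqrt qZ)\{1-F_q(\sqrt qZ)\}}\right].$$

It is continuous on $[0,1)$. Define

$$\delta^*=\sup_{t>v_-}\frac1{t^2I(q(t))}.$$

**Theorem 3.** *Assume (A1)–(A3).*

*(a) Let $t>v_-$ and $0<c<1-\delta t^2I(q(t))$. A sequential procedure with at most $s(p/s)^c$ activations activates only $o_P(s)$ causal variables of size at most $t$. In particular, if $\delta<\delta^*$, no sequential procedure with $s(p/s)^{o(1)}$ activations is consistent.*

*(b) Under any schedule, MMCD is a sequential procedure with $O_P(s\log^2p)$ activations. Hence it is not consistent if $\delta<\delta^*$.*

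*(c) If $\delta>\delta^*$, some sequential procedure with at most $2s$ activations is consistent.*

Part (b) includes schedules that admit many false variables and remove them later.

## 4 The thresholds for logistic regression

**Theorem 4.** *For every $B$ and $\nu$ as in (A2), $\delta^*\le\delta_M\le3\delta^*$. If $B=\infty$, the factor $3$ can be replaced by $1.7$. If $\nu$ is concentrated at one point, then $\delta_M=\delta^*=1/(4m^2)$.*

Consider coefficients of a common fixed size, so that $B=\infty$. Theorems 2–4 give a transition at

$$n=\pi s\log(p/s).$$

Above it, a suitably tuned MMCD finds all but $o_P(s)$ causal variables and makes $o_P(s)$ false selections. Below it, MMCD under any schedule finds only $o_P(s)$ causal variables. So does every sequential procedure with $s(p/s)^{o(1)}$ activations.

Concavity matters when the sizes differ.

**Proposition 1.** *Let $B=\infty$, and let $\nu$ put mass $1/2$ at each of $v$ and $\sqrt{2-v^2}$, where $0<v<1/2$. There are absolute constants $c,C>0$ such that $\delta_M\le C/v$, whereas $D_n\ge cv^{-3/2}-o(1)$ for every schedule that keeps $\kappa=0$ through a sweep of level at most $v$.*

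For small $v$ there is thus a wide range of sample sizes in which the MCP path is consistent, while a Lasso path that descends to the small coefficients activates a positive multiple of $s$ null variables. This applies to the Lasso stage of the solution surface of Jiang and Huang (2012). We do not determine whether a later increase of $\kappa$ removes those variables.

## 5 A further example: the linear model

Let $y_i=x_i^Tu+\sigma_0e_i$, where the errors are independent standard normal and $\sigma_0>0$ is fixed. Keep the conditions on $X,u,n,p,s$. Use the loss $\|y-X\beta\|^2/(2n)$ and $M=1$. Then (1) is ordinary coordinate descent, and (2) holds with $a\equiv1$ and $m_n=m=1$.

**Theorem 5.** *In this model Theorems 1–3 hold with $\kappa<1$, $V(\beta)=\sigma_0^2+\|u-\beta\|^2$, $I(q)=1/(\sigma_0^2+1-q)$ and*

$$\delta_M=\delta^*=\sup_{t>v_-}\frac{\sigma_0^2+1-q(t)}{t^2}.$$

Coordinate descent with a suitably tuned MCP therefore attains the threshold of Theorem 3 for every $\nu$ allowed by (A2).

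## 6 Concluding Remarks

Under (A1)–(A3), a bounded number of MMCD sweeps is enough to select variables at, or within a small factor of, the best sample size for sequential procedures with few activations.

The results have limits. Theorem 3 is not a bound for all polynomial time algorithms. For unequal logistic coefficients, we only bracket the best threshold of MMCD between $\delta^*$ and $\delta_M$. We prove consistency with $o(s)$ errors rather than exact recovery, and we do not analyze the limit of infinitely many sweeps. Correlated covariates and a data-driven choice of the schedule are left open.

## References

Bandeira, A. S., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A. S., and Zadik, I. (2022) The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS* **35**.

Breheny, P., and Huang, J. (2011) Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. *Ann Appl Stat* **5**, 232–253.

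Celentano, M., Montanari, A., and Wu, Y. (2020) The estimation error of general first order methods. arXiv:2002.12903.

Fan, J., and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *J Am Stat Assoc* **96**, 1348–1360.

Fan, J., Xue, L., and Zou, H. (2014) Strong oracle optimality of folded concave penalized estimation. *Ann Stat* **42**, 819–849.

Gamarnik, D., and Zadik, I. (2022) Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann Stat* **50**, 880–903.

Jiang, D., and Huang, J. (2012) Majorization minimization by coordinate descent for concave penalized generalized linear models. Manuscript, University of Iowa.

Joseph, A., and Barron, A. R. (2014) Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans Inf Theory* **60**, 919–942.

Loh, P.-L., and Wainwright, M. J. (2017) Support recovery without incoherence: a case for nonconvex regularization. *Ann Stat* **45**, 2455–2482.

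Matsumoto, N., and Mazumdar, A. (2025) Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. *COLT*.

Mazumder, R., Friedman, J., and Hastie, T. (2011) SparseNet: coordinate descent with nonconvex penalties. *J Am Stat Assoc* **106**, 1125–1138.

Plan, Y., and Vershynin, R. (2013) Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans Inf Theory* **59**, 482–494.

Reeves, G., Xu, J., and Zadik, I. (2019) The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Takeuchi, K. (2025) Generalized approximate message-passing for compressed sensing with sublinear sparsity. *IEEE Trans Inf Theory* **71**.

Wainwright, M. J. (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming. *IEEE Trans Inf Theory* **55**, 2183–2202.

Wang, Z., Liu, H., and Zhang, T. (2014) Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann Stat* **42**, 2164–2201.

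Zhang, C. H. (2010) Nearly unbiased variable selection under minimax concave penalty. *Ann Stat* **38**, 894–942.

Zhao, T., Liu, H., and Zhang, T. (2018) Pathwise coordinate optimization for sparse learning: algorithm and theory. *Ann Stat* **46**, 180–218.

## 7 Appendix

Constants $c,C$ do not depend on $n$. We write w.h.p. for "with probability tending to one". Except in the proof of Theorem 3(a), we condition on $u$. By (A3), $L\ge c\log p$ and $s/n\to0$. Gaussian concentration and a union bound give, w.h.p.,

$$\max_j\left|\frac{\|x^j\|^2}{n}-1\right|=o(1),\qquad\max_{|J|\le3s}\|X_J\|\le C\sqrt n.\tag{3}$$

Each coordinate in a sweep is updated at a different parameter value. The first lemma controls all of these scores together, without losing a logarithmic factor. For vectors $\beta^0,\beta^1$, let $\beta^{(j)}$ agree with $\beta^1$ before coordinate $j$ and with $\beta^0$ from $j$ on.

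**Lemma 1.** *For each $b$ there is a constant $C$ such that, for each $\varepsilon\in(0,1)$, the following holds w.h.p. For all $J\supset S$ with $|J\setminus S|\le\varepsilon s$, and all $\beta^0,\beta^1$ supported on $J$ with norms at most $b$,*

$$\sum_{j\in J}\{g_j(\beta^{(j)})-G_j(\beta^{(j)})\}^2\le C\varepsilon.$$

*Proof.* Fix $J$, put $d=|J|$, and fix a unit vector $w\in\mathbb R^J$. The sum $\sum_jw_jg_j(\beta^{(j)})$ is the sample mean of $(y-\frac12)x^Tw-H$, where

$$H=\sum_jw_jx_j\{\sigma(x^T\beta^{(j)})-\tfrac12\}$$

and $x=(x_j)$ denotes one row. The first term is sub-Gaussian.

For the second, put $\Delta=\beta^1-\beta^0$ and $\xi_j=\sum_{l<j}x_l\Delta_l$. The identity $\sigma(\theta)-\frac12=\int_0^\infty\sin(\omega\theta)/\sinh(\pi\omega)\,d\omega$ gives

$$H=\int_0^\infty\frac{\operatorname{Im}(e^{i\omega x^T\beta^0}N_\omega)}{\sinh\pi\omega}\,d\omega,\qquad N_\omega=\sum_jw_jx_je^{i\omega\xi_j}.$$

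If the real coefficients $c_j$ depend only on earlier coordinates, the exponential martingale and the Cauchy–Schwarz and Jensen inequalities give

$$E\exp\Big(z\sum_jw_jx_jc_j\Big)\le\Big\{E\exp\Big(2z^2\sum_jw_j^2c_j^2\Big)\Big\}^{1/2}\le\max_j\{E\exp(2z^2c_j^2)\}^{1/2}.$$

Apply this to real and imaginary parts. It shows that $N_\omega$ is uniformly sub-Gaussian. It also shows that, for another pair $(\tilde\beta^0,\tilde\Delta)$, the sub-exponential norm satisfies $\|N_\omega-\tilde N_\omega\|_{\psi_1}\le C\omega\|\Delta-\tilde\Delta\|$. Since $\omega/\sinh\pi\omega$ is integrable,

$$\|H-\tilde H\|_{\psi_1}\le C(\|\beta^0-\tilde\beta^0\|+\|\Delta-\tilde\Delta\|).\tag{4}$$

Also $H=0$ at the origin.

Chain along $2^{-k}$-nets of the parameter set, which have at most $(C2^k)^{2d}$ points. By (4) and Bernstein's inequality, with probability at least $1-Ce^{-z}$ the centered sample mean is uniformly at most

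$$C\sum_{k\ge1}2^{-k}\Big\{\sqrt{\frac{dk+z}{n}}+\frac{dk+z}{n}\Big\}\le C\Big\{\sqrt{\frac{d+z}{n}}+\frac{d+z}{n}\Big\}.$$

There are $\exp\{(1+o(1))\varepsilon sL\}$ sets $J$, and a $1/2$-net for $w$ has at most $5^d$ points. A union bound with $z=3\varepsilon sL$ finishes the proof. □

A run *restricted to $J$* keeps the other coefficients at zero.

**Lemma 2.** *Fix a schedule. W.h.p., in every restricted run and in the population run, the sum of the squares of all coordinate moves is at most $C$. For the population run this bound depends only on $\kappa_T$. For each $\varepsilon\in(0,1)$, w.h.p., every run restricted to a set $J\supset S$ with $|J\setminus S|\le\varepsilon s$ stays within $C\sqrt\varepsilon$ of the population run.*

*Proof.* The coordinate surrogate is $(M-\kappa)$-strongly convex. The curvature of the loss along a coordinate is at most $M+o(1)$ by (3), and at most $M$ in the population. Hence a move $\Delta_j$ lowers the criterion by at least $(M-\kappa_T)\Delta_j^2/4$. The changes of tuning do not raise the criterion, which is nonnegative and starts at $\log2$. This proves the first claim and bounds all iterates in norm.

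Let $d^0$ and $d^1$ be the differences between the restricted and population runs before and after a sweep. Let $e_j$ be the score errors in Lemma 1. Since $\eta$ and $a$ are Lipschitz, (2) gives

$$(d_j^1)^2\le C\Big[(d_j^0)^2+e_j^2+(\bar\beta_j^0)^2\Big\{\|d^0\|^2+\sum_{l<j}(d_l^1)^2\Big\}\Big].$$

The weights $(\bar\beta_j^0)^2$ have bounded sum. The discrete Gronwall inequality yields $\|d^1\|^2\le C(\|d^0\|^2+\varepsilon)$. Iterate over the $T$ sweeps. □

By symmetry we take $u_j\ge0$ when studying the population run.

**Lemma 3.** *Every population iterate satisfies*

$$0\le\bar\beta_j\le\eta\{M\bar\beta_j+G_j(\bar\beta)\}\quad\text{for all }j.\tag{5}$$

*Consequently no coordinate ever decreases, $G_j(\bar\beta)\ge0$, and each move is at most $C/\sqrt s$.*

*Proof.* The inequalities hold at zero. The argument of $\eta$ equals $\{M-a(\|\bar\beta\|)\}\bar\beta_j+m_nu_j$, which is nondecreasing in every coordinate. Thus an update preserves (5). Lowering $\lambda$ or raising $\kappa$ increases $\eta$ on the positive axis, so a change of tuning also preserves it. The last two claims follow from $\eta(z)\le z/M$. □

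**Proof of Theorem 1**

(a) Take a small $\alpha>0$, and then a much smaller $\varepsilon>0$. By Lemmas 2 and 3, each population sweep has an $\varepsilon$-net of bounded size consisting of its own iterates. Let $F$ be the set of null variables with $|g_j(\bar\beta)|>(1-\alpha)\lambda_k$ at some net point of some sweep $k$.

Given $(X_S,y)$, a null score at a net point is centered normal with variance $\{V(\bar\beta)+o_P(1)\}/n$. Moreover $n\lambda_k^2/2\sim\delta m^2t_k^2L$. For small $\alpha$, the conditional mean of $|F|$ is therefore w.h.p. at most $Cp\,e^{-(1+\alpha)L}=o(s)$. Under the second hypothesis it is $o(1)$.

Consider the run restricted to $S\cup F$. By Lemma 2 it stays within $o_P(1)$ of the population run. By (3), its residual vector is w.h.p. always within $C\varepsilon\sqrt n$ of the residual at a net point of the current sweep.

Condition on $X_S$, $y$, $F$ and $X_F$. These determine the restricted run. Each remaining column is Gaussian conditioned on an event of probability at least $1/2$. At any visit, the probability that its score differs from its score at the net point by more than $\alpha\lambda_k$ is at most

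$$4\exp(-c\alpha^2L/\varepsilon^2)\le p^{-2}$$

for small $\varepsilon$. A union bound over the $Tp$ visits shows that no remaining score exceeds $\lambda_k$. The full run thus equals the restricted run w.h.p.

(b) Take a population iterate that attains $D_n$. In its sweep, choose an adjacent window containing $\lfloor\alpha s\rfloor$ consecutive causal variables. The population run moves by at most $C\sqrt\alpha$ in this window, by Lemma 3. Since the positions are uniform, w.h.p. every such window contains at least $\alpha p/2$ columns.

Choose $\alpha$ and $\varepsilon$ small. By Lemma 2 and (3), there is $c_0>0$ such that w.h.p., for every null set $F$ with $|F|\le\varepsilon s$, the residual $r$ of the run restricted to $S\cup F$ satisfies

$$\|r\|^2/n\ge(1+c_0)\delta m^2t_k^2$$

throughout the window. Fix $F$ and condition on $(X_{S\cup F},y)$. If the displayed bound holds, the other columns in the window exceed $\lambda_k$ independently, each with probability at least $e^{-(1-c)L}$. The probability that none does is at most $\exp(-cs\,e^{cL})$.

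This remains negligible after summing over the $e^{O(sL)}$ choices of $F$. So w.h.p. no such $F$ contains all the activated null variables. □

**Proof of Theorem 2**

Fix a small $\varepsilon>0$ and take $M/(1+\varepsilon/2)\le\kappa<M$. Use levels with ratio $1+\varepsilon$. The first is at least $v_+$, and the last lies in $(v_-(1+\varepsilon)^{-2},\,v_-(1+\varepsilon)^{-1}]$. Perform $T_0$ sweeps at each level.

For a population iterate put $b=\|\bar\beta\|$ and $\hat q=\{ba(b)/m_n\}^2$. By Lemma 3, $\hat q$ never decreases and

$$m_nu^T\bar\beta-a(b)b^2=\sum_j\bar\beta_jG_j(\bar\beta)\ge0.$$

Thus the correlation between $x^T\bar\beta$ and $x^Tu$ is at least $\sqrt{\hat q}$. At fixed $b$, the quantity $V$ is nonincreasing in this correlation, because both links are nondecreasing. The norms are bounded for a fixed schedule, so

$$V(\bar\beta)\le V_0(\hat q)+o(1)\tag{6}$$

uniformly over the run. When $B<\infty$, we extend $V_0$ to $q=1$ by continuity.

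We next bound $\hat q$ from below. By Lemma 2, some sweep at level $t$ has total move $\|\Delta\|^2\le C/T_0$, where $C$ does not depend on $T_0$. Let $\beta_j'$ be the new value of coordinate $j$ in that sweep, and let $a_j$ be the value of $a$ used in its update. The optimality condition gives

$$m_nu_j-M\Delta_j\le a_j\beta_j'+(\lambda-\kappa\beta_j')_+.$$

If $\beta_j'\le\lambda/\kappa$, the right side is at most $M\lambda/\kappa\le(1+\varepsilon/2)\lambda$. When $v_j>(1+\varepsilon)t$, this forces $\Delta_j\ge c/\sqrt s$, which can happen for at most $Cs\|\Delta\|^2$ indices. All other variables of size above $(1+\varepsilon)t$ satisfy

$$a_j\beta_j'\ge m_nu_j-M\Delta_j.$$

Since $|\sigma''|\le\sigma'$, we have $|a'(b)|\le E[|Z|\sigma'(bZ)]\le a(b)$. Hence $a_j\le e^{\|\Delta\|}a(\|\beta'\|)$. Taking norms shows that, from the end of this level on,

$$\hat q\ge q((1+\varepsilon)t)-C/\sqrt{T_0}-o(1).$$

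Throughout any level $t$ we therefore have $\hat q\ge q((1+\varepsilon)^2t)-C/\sqrt{T_0}-o(1)$. For the first level this is trivial. Note that $(1+\varepsilon)^2t>v_-$. By (6) and continuity of $V_0$, a large $T_0$ gives

$$D_n\le(1+\varepsilon)^4\delta_M+\varepsilon+o(1).$$

For small $\varepsilon$, Theorem 1(a) applies, so there are $o_P(s)$ false selections. At the end, $\bar\beta_j\ge(m_nu_j-\lambda_T)/M\ge c/\sqrt s$ for all but $o(s)$ causal variables. Since $\|\beta-\bar\beta\|\to0$, all but $o_P(s)$ of them are selected. □

**Proof of Theorem 3**

(a) Increase $t$ slightly, keeping the hypothesis, so that it is not an atom of $\nu$. Call the causal variables of size at most $t$ *small*. Label them before their random positions are drawn. Let $A=\sum_{v_j>t}x_ju_j$ be the contribution of the other causal variables to one row. Its variance $q_n$ tends to $q=q(t)<1$.

Put $N=s(p/s)^c$ and $k=\lceil\varepsilon s\rceil$. For a set $U$ of $k$ small labels, delete the columns of all other small variables. Let $E_U$ be the event that the procedure, run on the remaining columns, activates all of $U$ within $N$ steps.

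Deleting columns that have not been chosen does not change the earlier choices. Hence, if the original run activates $k$ small variables, $E_U$ occurs for the first $k$ of them.

Let $P_1$ be the law of the positions and the remaining data. Let $P_0$ be the law obtained by replacing the columns in $U$ with independent Gaussian columns. Under $P_0$ these columns are indistinguishable from the null columns. Conditioning on the positions of the other causal variables gives

$$P_0(E_U)\le\{N/(p-s)\}^k.\tag{7}$$

The likelihood ratio $\mathcal L=dP_1/dP_0$ is a product over rows. We claim that, for $\zeta\in(0,1)$ and $\alpha>0$, if $\varepsilon$ is small and $n$ is large, then

$$\log E_0\mathcal L^{1+\zeta}\le\tfrac n2\,\zeta(1+\zeta)\|u_U\|^2\{I(q)+\alpha\}.\tag{8}$$

To prove this, put $\tau^2=1-q_n$ and $\varrho=\|u_U\|/\tau$. Fix $(A,y)$. Let $h(w)\in[0,1]$ be the probability of $y$ when $x^Tu=A+\tau w$, and let $\bar h=Eh(W)$. The ratio for one row is $(T_\varrho h)(W)/\bar h$, where $T_\varrho$ is the Ornstein–Uhlenbeck operator. Its Hermite expansion gives

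$$\|T_\varrho h-\bar h-\varrho h_1W\|_2\le\varrho^2,\qquad\operatorname{Var}(T_\varrho h)\le\varrho^2\bar h,\qquad h_1=E[Wh(W)].$$

The function $\Psi(z)=z^{1+\zeta}-1-(1+\zeta)(z-1)$ lies between $0$ and $(z-1)^2$ for $z\ge0$. It is asymptotic to $\zeta(1+\zeta)(z-1)^2/2$ at $z=1$. Therefore $\varrho^{-2}\bar h\,E\Psi(T_\varrho h/\bar h)$ is at most one, and it converges to the limit of $\zeta(1+\zeta)h_1^2/(2\bar h)$ along any sequence with $n\to\infty$ and $\varrho\to0$.

In the limit, $h_1=\pm\tau F_q'(A)$, and $\bar h$ equals $F_q(A)$ or $1-F_q(A)$. Sum over $y$ and integrate over $A$. Dominated convergence gives (8).

Now $\|u_U\|^2\le kt^2/s$. By Hölder's inequality, (7) and (8),

$$\log P_1(E_U)\le\frac{\zeta kL}{1+\zeta}\Big[(1+\zeta)\delta t^2\{I(q)+\alpha\}-(1-c)+o(1)\Big].$$

The bracket is negative for small $\zeta$ and $\alpha$. There are at most $2^s$ sets $U$, and $L\to\infty$, so w.h.p. none of the events occurs. As $\varepsilon$ can be arbitrarily small, the first claim follows. The second follows because the small variables form a positive fraction of $S$.

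(b) Run MMCD restricted to the columns activated so far. Give any other column, as its priority, minus the first time at which its score in that run exceeds the current $\lambda$. Use $-\infty$ if there is no such time. This reproduces the activations of MMCD in order.

To count them, condition on $(X_S,y)$ and reveal the null columns only as far as the run requires. Consider a visit, with residual $r$, to a null column not yet activated. Put $\vartheta=1/(\sqrt s\log p)$. For a fresh Gaussian column $x$, let $\pi$ and $\pi'$ be the probabilities that $|x^Tr|/n$ exceeds $\lambda$ and $\lambda+\vartheta$, respectively. Call the latter event an *overshoot*. Normal tail bounds give

$$\pi\le C\pi'+2p^{-2}.$$

Indeed, if the squared standardized threshold exceeds $4\log p$, the last term suffices. Otherwise, adding $\vartheta$ changes that square by $O(1)$.

Given the past, the column is Gaussian conditioned on not having exceeded the threshold at its earlier visits. The excluded event has probability at most the sum of the earlier values of $\pi$ for this column. That sum is $o(1)$, because $\|r\|^2\le n$. So the conditional probability of activation is at most $2\pi$, and that of an overshoot is at least $\pi'$ minus this sum.

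An overshoot causes a move of at least $\vartheta/M$. By Lemma 2 there are w.h.p. at most $K=Cs\log^2p$ overshoots. Stop the run if this number is exceeded. Let $\Pi_k$ be the expected sum of the values $\pi$ in sweep $k$ of the stopped run. The preceding bounds give

$$\Pi_k\le C(K+1+\Pi_1+\dots+\Pi_{k-1}).$$

Thus $\sum_k\Pi_k=O(K)$, and the number of activations is $O_P(K)$. Apply (a) to the run truncated at $s\log^3p$ activations.

(c) Choose levels $t_0>\dots>t_K$, none an atom of $\nu$, with $t_0>v_+$ and $t_{K-1}>v_->t_K$. Make the successive ratios so close to one that $\delta t_l^2I(q(t_{l-1}))>1$ for every $l$. Let $H_l=\{j\in S:v_j>t_l\}$.

Suppose that before stage $l$ we have activated all but $o_P(s)$ members of $H_{l-1}$ and only $o_P(s)$ null variables. Define $\hat u_j=g_j(0)/m$ if $j$ is activated and $|g_j(0)|>mt_{l-1}/\sqrt s$, and $\hat u_j=0$ otherwise. Lemma 1 at $\beta^0=\beta^1=0$ gives $\|\hat u-u_{H_{l-1}}\|=o_P(1)$.

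Put $q=q(t_{l-1})$ and $A=x^Tu_{H_{l-1}}$. For a bounded Lipschitz function $h(y,A)$ and $j\in S\setminus H_{l-1}$, integration by parts gives

$$E[x_jh(y,A)]=u_j\{\mu+o(1)\},\qquad\mu=E[F_q'(A)\{h(1,A)-h(0,A)\}],$$

where $\mu$ is computed in the limiting model. Subject to $Eh^2=1$, the supremum of $\mu^2$ is $I(q)$. It is approached by bounded Lipschitz approximations to the normalized score $(y-F_q)F_q'/\{F_q(1-F_q)\}$. We can therefore choose $h$ and $\chi$ with $\delta^{-1/2}<\chi<\mu t_l$.

At stage $l$, activate every column with $|(x^j)^Th(y,X\hat u)|/n>\chi/\sqrt s$.

First replace $\hat u$ by $u_{H_{l-1}}$. The normal tail bound then gives $o_P(s)$ null exceedances. The causal scores outside $H_{l-1}$ have total variance $O(s/n)$, so all but $o_P(s)$ members of $H_l\setminus H_{l-1}$ exceed the threshold. Both statements survive a small change in $\chi$.

Restoring $\hat u$ changes the vector $h$ by $o_P(\sqrt n)$. By (3), for each fixed $\alpha>0$, only $o_P(s)$ scores change by more than $\alpha/\sqrt s$. This completes the induction.

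The procedure is sequential, with priority equal to minus the first stage at which a column would enter if no other new column entered before it. Output the activated set, stopping at $2s$ activations if necessary. □

**Proof of Theorem 4**

In the limiting model, the covariance of $y-\sigma(b_qZ)$ with the score is $EF_q'(\sqrt qZ)=m$. Hence $m^2\le V_0(q)I(q)$, and $\delta^*\le\delta_M$.

For the upper bound, put $\theta=b_qZ$ and $r=y-\sigma(\theta)$. Let $\mathcal E$ be the event that $2y-1$ and $\theta$ have opposite signs. Then

$$r^2=\sigma(-|\theta|)^2+1_{\mathcal E}\tanh(|\theta|/2),\qquad r\theta=|\theta|\sigma(-|\theta|)-1_{\mathcal E}|\theta|.$$

Since $E[r\theta]=0$ and $\tanh(z/2)\le z/2$,

$$V_0(q)\le Eh(b_q|Z|),\qquad h(z)=\sigma(-z)^2+\tfrac z2\sigma(-z).$$

We have $h'(z)=\frac12\sigma(-z)\{\tanh^2(z/2)-z\sigma(z)\}\le0$ for $z\ge0$. Thus the same bound holds for $\bar V(q)$. In particular $\bar V(0)=1/4$. As $I(0)=4m^2$, this proves the claim for equal sizes.

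The ratio $h(z)/\sigma'(z)=e^{-z}+z(1+e^{-z})/2$ is increasing on $z\ge0$, while the normal density is decreasing there. Chebyshev's association inequality gives

$$\bar V(q)\le c_1a(b_q),\qquad c_1=\frac{\int_0^\infty h}{\int_0^\infty\sigma'}=2\log2-1+\frac{\pi^2}{12}<1.21.\tag{9}$$

Let $0<q<1$ and $\tau=\sqrt{1-q}$. Write $\varphi,\Phi$ for the standard normal density and distribution function. We prove that

$$\frac{I(q)}m\le\min\Big(B,\frac{\sqrt5}\tau\Big),\qquad\frac{a(b_q)}m\le\frac1B+\frac\tau{4\varphi(0)}.\tag{10}$$

For finite $B$, Jensen's inequality gives $F_q'\le BF_q(1-F_q)$, so $I\le Bm$.

Let $\Lambda$ be an independent standard logistic variable and put $Y=(\sqrt qZ+\Lambda/B)/\tau$. Convexity of Fisher information gives

$$I(q)\le\tau^{-2}E\frac{\varphi(Y)^2}{\Phi(Y)\{1-\Phi(Y)\}},\qquad m=\tau^{-1}E\varphi(Y).$$

The normal hazard is at most $(z+\sqrt{z^2+4})/2$. Adding this bound at $z$ and $-z$ gives $\varphi/\{\Phi(1-\Phi)\}\le\sqrt{z^2+4}$. The density of $Y$ is symmetric and unimodal, so its second moment after reweighting by $\varphi(Y)$ is at most one. Jensen's inequality completes the first bound in (10).

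Put $\gamma=a(b_q)/m=\sqrt q/b_q$. The number $m$ is the density at zero of both

$$\sqrt qZ+\tau W+\Lambda/B\qquad\text{and}\qquad\sqrt qZ+\gamma\Lambda.$$

Comparing a square with its inscribed disc gives $4\Phi(z)\{1-\Phi(z)\}\le e^{-z^2/2}$. Hence $\Phi(z)\ge\sigma(4\varphi(0)z)$ for $z\ge0$. Replacing $W$ by an independent copy of $\Lambda/\{4\varphi(0)\}$ can therefore only lower the first density at zero.

The characteristic function of $\Lambda$ is $\pi\omega/\sinh\pi\omega$. Its negative logarithm is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. By Fourier inversion, merging the two logistic terms into $[1/B+\tau/\{4\varphi(0)\}]\Lambda$ lowers the density at zero again. That density decreases with the logistic scale. This proves the second bound in (10).

Combining (9) and (10),

$$\frac{\bar V(q)I(q)}{m^2}\le c_1\Big\{1+\frac{\sqrt5}{4\varphi(0)}\Big\}<3.$$

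When $B=\infty$ the term $1$ is absent, and the bound is below $1.7$. □

**Proof of Proposition 1**

For $v<t<\sqrt{2-v^2}$ we have $1-q(t)=v^2/2$. By (9) and (10), $\bar V(q(t))\le Cv$. Larger $t$ contribute a bounded amount, so $\delta_M\le C/v$.

Consider the start of the first sweep of level at most $v$. All earlier sweeps were Lasso sweeps of level above $v$. Thus (5) gives $a(b)\bar\beta_j\le(m_nu_j-mv/\sqrt s)_+$, where $b=\|\bar\beta\|$. Hence

$$ba(b)\le m(1-v/\sqrt2)+o(1).$$

Since $m-ba(b)=E[|Z|\sigma(-b|Z|)]\le C/b^2$, we obtain $b\le Cv^{-1/2}$ for large $n$. Finally,

$$V(\bar\beta)\ge E\sigma(-b|Z|)^2\ge\frac c{1+b}\ge c\sqrt v.$$

Dividing by $m^2t^2\le m^2v^2$ proves the claim. □

**Proof of Theorem 5**

We list the changes to the preceding proofs.

In Lemma 1, the variable $yx^Tw$ is sub-exponential and $H=(x^Tw)(x^T\beta^0)+\sum_jw_jx_j\xi_j$. The same martingale inequality gives (4). In Lemma 2, the initial criterion is bounded w.h.p. Lemma 3 and the proof of Theorem 1 are unchanged.

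In the proof of Theorem 2, $\hat q=b^2$ and $u^T\bar\beta\ge b^2$. Thus (6) becomes $V(\bar\beta)\le\sigma_0^2+1-\hat q$. The rest of that proof gives the stated $\delta_M$.

In Theorem 3(a), the ratio for one row is that of a standard bivariate normal law with squared correlation $\varrho^2=\|u_U\|^2/(\sigma_0^2+1-q_n)$, relative to independence. Its moment of order $1+\zeta$ is

$$(1-\varrho^2)^{-\zeta/2}(1-\zeta^2\varrho^2)^{-1/2}=1+\tfrac12\zeta(1+\zeta)\varrho^2+O(\varrho^4),$$

which gives (8).

In Theorem 3(b), also stop the run if $\|r\|^2>Cn$. By descent, w.h.p. this never happens. Theorem 3(c) follows from Theorems 1(a) and 2, since the MCP run activates only $s+o_P(s)$ variables. □
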